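# ESTIMATING A PIECEWISE-LINEAR COVARIANCE SURFACE FROM A SINGLE CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonstationary covariance surface is normally learned from many independent curves, and finer sampling does not push the error from $n$ curves below $n^{-1/2}$. This paper asks how many curves are needed when the surface is piecewise linear, and shows that one is enough. The surface may have arbitrarily many planar pieces, provided that each row has at most $k$ slope changes. From $n\le p^{1/4}$ noisy Gaussian curves observed at $p$ points, we estimate the covariance of $X(t)-X(0)$ uniformly at rate $n^{-1/2}p^{-\Theta(1/k)}$, without knowing $k$. A lower bound shows that the order $1/k$ of the exponent is optimal. If only the average number of slope changes per row is bounded, the optimal rate from one curve is logarithmic in $p$. In both classes, a polynomial-time estimator is consistent from one curve when $k=o(\log p/\log\log p)$, and no estimator is consistent once $k$ exceeds a constant multiple of $\log^{3/2}p$.

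## 1 INTRODUCTION

Covariance estimation for ordered variables usually relies on replication. For smooth surfaces, dense sampling improves the error until it reaches the order $n^{-1/2}$, after which only additional curves help (Hall et al., 2006; Zhang & Wang, 2016).

Anonymous (2027) proposes a different model, in which each row of the covariance surface is piecewise linear with few slope changes. That work penalizes masked second differences of a Frobenius fit to the sample covariance, and its guarantees require $n\gtrsim\log p$ curves. We ask whether such a model needs replication at all: **can a piecewise-linear covariance surface be learned from one curve, and how many slope changes can it have?**

On a planar piece of the surface, the corresponding increments of the process are uncorrelated. All covariance between increments is therefore carried by the oblique creases between pieces. A long crease links many pairs of increments with the same covariance, and these pairs can serve as replicates.

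However, few slope changes per row do not force the creases to be long. A crease can be broken into arbitrarily many displaced fragments at the cost of two more slope changes per row, and the fragments can be broken again. The class is thus infinite-dimensional, and its creases may be much shorter than the grid spacing.

The key observation is that the $k$ slope changes of a row can separate from one another at no more than $k-1$ scales. At the other scales, they are confined to thin neighborhoods of straight lines or contribute little covariance. It therefore suffices to fit the data on thin regions, where the noise is small even for $n=1$.

The paper makes three contributions:

- We prove a deterministic inequality that controls a piecewise-linear surface by its mixed differences over thin regions. It yields an adaptive estimator with error $O(k^3n^{-1/2}p^{-1/(32k)}\log p)$.
- We prove a lower bound of order $(nk)^{-1/2}p^{-1/(k-6)}$, and show that the gain from dense sampling disappears when $k$ is a large multiple of $\log^{3/2}p$.
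- When $k$ bounds only the average over rows, we give a polynomial-time estimator with one-curve error $O(k\log\log p/\log p)$, and a lower bound of order $\min\{1,k/\log^{3/2}p\}$.

## 2 RELATED WORK

**Estimation from One Realization.** Quadratic variation identifies the singularity of a covariance on its diagonal (Baxter, 1956). Stein (1999) develops the theory of parameters that one realization determines, and discusses the off-diagonal kink of the triangular covariance. Anderes & Chatterjee (2009) consistently recover a smooth deformation of an isotropic field. The closest mechanism to ours is that of Hoffmann et al. (2013), who estimate a constant lead-lag between two processes by scanning shifted covariations. In our terms, they locate one crease of known slope. We recover the whole increment covariance, with no stationarity and with creases of unknown number, slope, length and sign. We know of no earlier guarantee from one curve for this class.

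**Multiscale Testing and Hidden Permutations.** Scanning thin regions follows Arias-Castro et al. (2005), and choosing the simplest fit that passes a multiscale test follows Davies & Kovac (2001). We reduce measurement noise by local averaging, as in Jacod et al. (2009). Our lower bound uses the second-moment method, which is standard for detecting correlations (Arias-Castro et al., 2012; Elimelech & Huleihel, 2024). Unrestricted permutations create too many slope changes for our purpose. We instead combine shuffles of Min (Mikusiński et al., 1992) with nested scrambling (Owen, 1995), and use the Fourier decomposition of cyclic graph lifts (Agarwal et al., 2019).

## 3 PROBLEM FORMULATION

This section defines the sampling model, the two classes of surfaces, and the estimator. Throughout, $p\ge16$, $k$ is a positive integer, and $\lesssim$ hides an absolute constant. Intervals have the form $(a,b]$ unless written otherwise.

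### 3.1 Data and the Covariance Surface

Let $X_1,\dots,X_n$ be independent copies of a centered Gaussian process $X$ on $[0,1]$ with covariance $C$. We observe

$$x_{li}=X_l(m_i)+\xi_{li},\qquad m_i=i/p,\quad 0\le i<p,$$

where the errors $\xi_{li}\sim\mathcal N(0,\sigma_i^2)$ are independent of each other and of the curves. The variances $\sigma_i^2\in[0,1]$ are arbitrary and unknown.

For a function $F$ on $[0,1]^2$, define the *mass* of a rectangle by

$$\mu_F\big((s,s']\times(t,t']\big)=F(s',t')-F(s,t')-F(s',t)+F(s,t).$$

Extend $\mu_F$ additively to finite unions of rectangles, and write $F^\circ(s,t)=\mu_F((0,s]\times(0,t])$. Our target is $C^\circ$, the covariance of $X-X(0)$. It determines the variogram and equals $C$ when $X(0)=0$. Some such centering is necessary, because one curve cannot reveal the variance of a random intercept.

### 3.2 Piecewise-Linear Surfaces

A symmetric function $F$ is *piecewise linear* if it is continuous and affine on each triangle of some finite triangulation of the square. Let $k_F(t)$ count the points of $(0,1)$ at which the row $F(\cdot,t)$ changes slope.

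**Assumption 3.1.** The covariance $C$ is piecewise linear and satisfies

(i) $|C(s,t)-C(s',t)|\le|s-s'|$;

(ii) $\operatorname{Var}\big(\int f\,dX\big)\le\int f^2$ for every step function $f$.

Conditions (i) and (ii) fix the scale, and (ii) gives $|C^\circ|\le1$. Let $\mathcal C$ be the set of such covariances, and define

$$\mathcal C_k=\Big\{C\in\mathcal C:\max_tk_C(t)\le k\Big\},\qquad \overline{\mathcal C}_k=\Big\{C\in\mathcal C:\int_0^1k_C(t)\,dt\le k\Big\}.$$

If $\boldsymbol\Sigma$ is the covariance of an observed vector and $\boldsymbol L$ is the masked operator of Anonymous (2027), then $\|\boldsymbol{L\Sigma}\|_0\le2\sum_jk_C(m_j)+2p$. Thus $\overline{\mathcal C}_k$ corresponds to a total sparsity budget of order $kp$, and $\mathcal C_k$ imposes the budget row by row.

### 3.3 A Scan Norm over Staircases

Let $q=\lfloor\sqrt p\rfloor$. Define $\widetilde X_l$ on each bin $[a/q,(a+1)/q)$ as the average of the observations of curve $l$ in that bin, assigning the point $1$ to the last bin. Put

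$$\widetilde S(s,t)=\frac1n\sum_{l=1}^n\widetilde X_l(s)\widetilde X_l(t).$$

Take intervals $I,J\subseteq(0,1]$, and split $I$ into $R\le p^{1/8}$ equal consecutive intervals $I_1,\dots,I_R$. A *staircase* on $I\times J$ with $R$ steps and thickness $h\ge0$ is a set

$$P=\bigcup_{j=1}^RI_j\times\big(J\cap(u+jv,\;u+jv+h]\big),\qquad u,v\in\mathbb R.$$

Rectangles are staircases. Let $\#P$ count the lattice points $(a/q,b/q)$, $1\le a,b<q$, in $P$, and set $\psi(P)=\sqrt{\#P+q}\,/q$. Since $\#P\le(q|I|+1)(q\min\{h,1\}+1)$, we have

$$p^{-1/4}\le\psi(P)\le\sqrt{|I|h}+3p^{-1/4}.\tag{1}$$

The scan seminorm and its noise level are

$$\|F\|_{\rm sc}=\sup_P\frac{|\mu_F(P)|}{\psi(P)},\qquad \tau=c_0\Big(\frac{\log p}{\sqrt n}+p^{-1/8}\Big),$$

where $c_0$ is a sufficiently large absolute constant.

### 3.4 Proposed Estimator

We choose the covariance with the fewest slope changes per row that fits every staircase:

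$$\widehat C\in\arg\min\Big\{\max_tk_F(t):\ F\in\mathcal C,\ \|F-\widetilde S\|_{\rm sc}\le2\tau\Big\}.\tag{2}$$

Set $\widehat C=0$ if the problem is infeasible. For measurability, restrict $F$ to a countable set containing a uniformly dense subset of each $\mathcal C_k$. The estimate is a valid covariance and does not use $k$.

## 4 POLYNOMIAL-TIME ALGORITHM

We do not know how to solve (2) efficiently. The following algorithm has a slower rate, but runs in polynomial time and covers the larger class $\overline{\mathcal C}_k$. Set

$$B=\lceil\log p\rceil^2,\qquad R=B^5,\qquad G=\Big\lfloor\frac{\log p}{4\log R}\Big\rfloor-1.$$

If $G<1$, return zero. Otherwise $R\le p^{1/8}$, and we draw $U$ uniformly from $(0,1/R)$. At level $i=1,\dots,G$, partition $(U,U+1-1/R]\times(0,1]$ into boxes of width $R^{-i}$ and height $R^{-i}/B$. For each box $Q$, compute

$$M^\pm(Q)=\max_P\big(\pm\mu_{\widetilde S}(P)-\tau\psi(P)\big)_+,$$

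where $P$ ranges over the $R$-step staircases on $Q$. Return

$$\check C(s,t)=\frac1G\sum_{i=1}^G\ \sum_{\substack{Q\text{ of level }i\\ Q\subseteq(0,s]\times(0,t]}}\big(M^+(Q)-M^-(Q)\big),$$

clipped to $[-1,1]$.

Each objective depends on $P$ only through its lattice points. The possible lattice sets can be enumerated from an arrangement of $O(qR)$ planes in the three parameters $(u,v,h)$. The running time is therefore polynomial in $n$ and $p$.

**Theorem 4.1 (Average budget).** *For every $n\ge1$ and $C\in\overline{\mathcal C}_k$,*

$$\mathbb E\|\check C-C^\circ\|_\infty\lesssim\frac{k\log\log p}{\log p}.$$

## 5 STATISTICAL PROPERTIES

We now bound the error of (2), and then the error of arbitrary estimators.

### 5.1 Upper Bound

The scan seminorm directly bounds the mass of a large rectangle only by a multiple of $\|F\|_{\rm sc}$. Piecewise linearity improves this by a power of $p$.

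**Proposition 5.1 (Scan inequality).** *Let $F$ be piecewise linear with at most $K\ge2$ slope changes in every row. Then*

$$\|F^\circ\|_\infty\lesssim K^3p^{-1/(16K)}\|F\|_{\rm sc}.$$

No positivity, Lipschitz bound, or bound on the number of pieces is required.

**Theorem 5.2 (Row-wise budget).** *For $1\le n\le p^{1/4}$ and $C\in\mathcal C_k$,*

$$\mathbb E\|\widehat C^\circ-C^\circ\|_\infty\lesssim\frac{k^3\log p}{\sqrt n}\,p^{-1/(32k)}.$$

### 5.2 Lower Bounds

Let $\mathfrak R(\mathcal F)$ be the minimax expected sup-norm error for estimating $C^\circ$, with the supremum over $C\in\mathcal F$ and the error variances.

**Theorem 5.3 (Lower bounds).** *There is an absolute constant $c_1$ such that the following hold for all $n\ge1$, even without measurement error.*

*(i) If $k\ge7$, then $\mathfrak R(\mathcal C_k)\gtrsim(nk)^{-1/2}p^{-1/(k-6)}$.*

*(ii) If $k\ge c_1\log^{3/2}p$, then $\mathfrak R(\mathcal C_k)\gtrsim n^{-1/2}$.*

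*(iii) If $k\ge3$, then $\mathfrak R(\overline{\mathcal C}_k)\gtrsim n^{-1/2}\min\{1,k/\log^{3/2}p\}$.*

Together, the three theorems answer the question of Section 1.

**Corollary 5.4 (Estimation from one curve).** *Let $n=1$ and $p\to\infty$. For fixed $k\ge7$,*

$$p^{-1/(k-6)-o(1)}\le\mathfrak R(\mathcal C_k)\le p^{-1/(32k)+o(1)},\qquad \frac{k}{\log^{3/2}p}\lesssim\mathfrak R(\overline{\mathcal C}_k)\lesssim\frac{k\log\log p}{\log p}.$$

*Both risks tend to zero if $k=o(\log p/\log\log p)$. Both stay bounded away from zero if $k\ge c_1\log^{3/2}p$.*

## 6 EXAMPLES

The constants in our upper bounds make them informative only for very large $p$, and we report no simulations. We instead examine the two synthetic families and the estimator of Anonymous (2027).

**The lag family.** Here $C(s,t)=f(|s-t|)$, where $f$ is piecewise linear with four interior knots, and a diagonal term is added. After rescaling, $C\in\mathcal C_9$, and the diagonal term is measurement error. One curve therefore recovers $f-f(0)$, without knowledge of the knots or of stationarity.

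**The low-rank family.** Products of piecewise-linear loadings have bilinear pieces, which Assumption 3.1 excludes. The exclusion is necessary. The covariance $\theta st$ has no slope changes, yet a curve from it contains a single Gaussian variable and cannot determine $\theta$.

**The Frobenius fit.** The penalized estimator cannot achieve our gain, even with one slope change per row. Write $\boldsymbol\Sigma^\circ_{ij}=\boldsymbol\Sigma_{ij}-\boldsymbol\Sigma_{i0}-\boldsymbol\Sigma_{0j}+\boldsymbol\Sigma_{00}$.

**Proposition 6.1.** *Let $X$ be Brownian motion observed without error, with covariance matrix $\boldsymbol\Sigma$ and sample covariance $\boldsymbol S$. Let $\widehat{\boldsymbol\Sigma}$ be any first-order stationary point of $\frac12\|\boldsymbol\Xi-\boldsymbol S\|_{\rm F}^2+P_\lambda(\boldsymbol{L\Xi})$ over $\boldsymbol\Xi\succeq\delta I$, where the penalty $P_\lambda$ and the floor $\delta$ may depend on the data. Then*

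$$\mathbb E\max_{i,j}|\widehat{\boldsymbol\Sigma}^\circ_{ij}-\boldsymbol\Sigma^\circ_{ij}|\gtrsim n^{-1/2}.$$

## 7 CONCLUSION

Piecewise linearity can replace replication in covariance estimation. With $k$ slope changes per row, one curve determines the increment covariance at rate $p^{-\Theta(1/k)}$, and consistency is lost at polylogarithmic $k$. We have not determined the constant in the exponent, or the exact threshold between $\log p/\log\log p$ and $\log^{3/2}p$. It also remains open whether the polynomial rate can be attained in polynomial time.

## A PRELIMINARY LEMMAS

**Lemma A.1 (Scan noise).** *For $C\in\mathcal C$, we have $\|\widetilde S-C\|_{\rm sc}\le\tau$ with probability at least $1-p^{-2}$.*

*Proof.* Each bin contains at least $q$ grid points. Assumption 3.1(i) therefore gives $|\mathbb E\widetilde S-C|\le3/q$ pointwise. By (1), the bias of $\mu_{\widetilde S}(P)$ is at most $12p^{1/8}/q\le24p^{-1/8}\psi(P)$.

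Let $z_l\in\mathbb R^{q-1}$ contain the differences of consecutive bin averages of curve $l$, and let $V$ be its covariance. The signal part of $z_{la}$ is $\int\phi_a\,dX_l$, where the step function $\phi_a$ takes values in $[0,1]$ and is supported on two adjacent bins. By Assumption 3.1(ii), the signal contributes at most $4/q$ to $\|V\|_{\rm op}$. The errors contribute at most $4/q$ as well.

We have $\mu_{\widetilde S}(P)=n^{-1}\sum_lz_l^\top Y_Pz_l$, where $Y_P$ is the indicator matrix of the lattice points of $P$. This is a form $g^\top Yg$ in a standard Gaussian vector, with

$$\|Y\|_{\rm F}\le\frac8q\sqrt{\frac{\#P}{n}}\le\frac{8\psi(P)}{\sqrt n}.$$

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives $|g^\top Yg-\operatorname{tr}Y|\lesssim x\|Y\|_{\rm F}$ with probability at least $1-2e^{-x}$, for $x\ge1$.

For each $R$, the matrix $Y_P$ is determined by the signs of $O(qR)$ affine functions of seven parameters: $u,v,h$ and the endpoints of $I$ and $J$. These functions have $O((qR)^7)$ sign patterns, so there are $p^{O(1)}$ matrices in all. A union bound with $x$ a large multiple of $\log p$ finishes the proof. □

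Let $F$ be piecewise linear. Call $a\in(0,1)$ *regular* if the line $s=a$ contains no vertex of its triangulation. If $I=(a,b]$ has regular endpoints, the slope changes of $F(a,\cdot)$ and $F(b,\cdot)$ cut $(0,1]$ into at most $k_F(a)+k_F(b)+1$ intervals. We call these the *bands* of $I$.

Let $\ell(I)$ be the measure of the set of $t$ whose row has a slope change in $I$. For disjoint intervals $I$,

$$\sum_I\ell(I)\le\int_0^1k_F(t)\,dt.\tag{3}$$

**Lemma A.2 (Bands).** *For each band $J$ of $I=(a,b]$, there are affine functions $\Lambda,H$ such that $F=\Lambda$ near $\{a\}\times\operatorname{int}J$ and $F=\Lambda+H$ near $\{b\}\times\operatorname{int}J$. Call $w=\partial_tH$ the weight of the band. Then:*

*(i) $\mu_F(I\times J')=w|J'|$ for every interval $J'\subseteq J$.*

*(ii) Suppose that $t\in\operatorname{int}J$ and that all slope changes of row $t$ in $I$ lie in $(a',b']\subseteq I$. Then the row equals $\Lambda$ on $[a,a']$ and $\Lambda+H$ on $[b',b]$.*

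*(iii) If $w\ne0$, almost every row $t\in J$ has a slope change in $I$.*

*Proof.* The lines $s=a$ and $s=b$ cross only nonvertical edges. Two affine functions that agree on such an edge and have the same $t$-derivative coincide. This gives $\Lambda$ and $H$, and (i) follows from the definition of $\mu_F$.

In (ii), the row is affine on $[a,a']$ and agrees with $\Lambda$ near $a$. The other end is similar. For (iii), a row without a slope change in $I$ has $H(\cdot,t)\equiv0$, which holds for at most one $t$ when $w\ne0$. □

## B PROOF OF THEOREM 4.1

If $G<1$, then $p$ is bounded and the claim is trivial. Otherwise, work on the event of Lemma A.1, whose complement contributes at most $2p^{-2}$. Write $\mu=\mu_C$. On this event,

$$\sup_P\big(\pm\mu(P)-2\tau\psi(P)\big)_+\le M^\pm(Q)\le\sup_P\big(\pm\mu(P)\big)_+.\tag{4}$$

Fix a level-$i$ box $Q=I\times J$, and call the $R$ equal parts of $I$ its children. Almost surely, all their endpoints are regular. Let $\nu_I(t)$ count the children containing a slope change of row $t$, and put

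$$\beta(Q)=\int_J\nu_I(t)\mathbf 1\{\nu_I(t)\ge2\}\,dt,\qquad e(Q)=|M^+(Q)-M^-(Q)-\mu(Q)|.$$

For a fixed row, $\sum_I(\nu_I-1)_+$ is the increase in the number of occupied intervals from one level to the next. These increases sum to at most $k_C(t)$. Since $\nu\le2(\nu-1)$ for $\nu\ge2$,

$$\sum_{i=1}^G\ \sum_{Q\text{ of level }i}\beta(Q)\le2k.\tag{5}$$

For a child $I'$, let $w_{I'}(t)$ be the weight of its band containing $t$. By Lemma A.2, this is the density in $t$ of the mass over $I'$. It vanishes for almost every row without a slope change in $I'$. Assumption 3.1(i) bounds all weights by $2$ in absolute value.

*Boxes cut by a band boundary of $I$.* Every staircase in (4), including $Q$ itself, has $|\mu(P)|\le2|J|+2\beta(Q)$. Hence $e(Q)\le4|J|+4\beta(Q)$. As $U$ is uniform modulo $R^{-i}$, the expected number of these boxes at level $i$ is at most $2kR^i$. Their expected total height is at most $2k/B$.

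*Boxes inside a band of $I$.* Let $w$ be the weight, so that $\mu(Q)=w|J|$. We treat $w\ge0$, the other case being symmetric. Almost every row with $\nu_I\le1$ has at most one nonzero $w_{I'}(t)$, which must equal $w$. Thus

$$-2\beta(Q)\le\mu(P)\le w|J|+2\beta(Q)$$

for every $P$. By (4), $M^+(Q)\le w|J|+2\beta(Q)$ and $M^-(Q)\le2\beta(Q)$. If $w\le1/B$, this gives $e(Q)\le w|J|+2\beta(Q)$.

Suppose that $w>1/B$. If the slope changes of row $t$ in $I$ all lie in one child $(a',b']$, Lemma A.2(ii) gives

$$|H(b',t)|=\big|[C(b',t)-C(a',t)]-[\Lambda(b',t)-\Lambda(a',t)]\big|\le2R^{-i-1}.$$

Imposing this inequality in each child defines, up to endpoints, a staircase $P^\star$ on $Q$ of thickness at most $4R^{-i}/B^4$. It contains all the mass of the rows with $\nu_I\le1$. The other rows have measure at most $\beta(Q)/2$, so $\mu(P^\star)\ge w|J|-3\beta(Q)$. Since $p^{-1/4}\le R^{-i-1}$, (1) gives $\psi(P^\star)\le5|J|/B$.

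Using (4) again, every box inside a band satisfies

$$e(Q)\le5\beta(Q)+\frac{1+10\tau}{B}\,|J|\,\mathbf 1\{w\ne0\}.$$

By (3) and Lemma A.2(iii), the boxes with $w\ne0$ have total height at most $k$ at each level.

Finally, Assumption 3.1(i) shows that the level-$i$ boxes inside $(0,s]\times(0,t]$ have total mass $C^\circ(s,t)+O(1/R)$. Averaging over levels and using (5) and $\tau\lesssim\log p$, we obtain

$$\mathbb E\|\check C-C^\circ\|_\infty\lesssim\frac kG+\frac{k(1+\tau)}B+\frac1R+p^{-2}\lesssim\frac{k\log\log p}{\log p}.\qquad\square$$

## C PROOFS OF THE STATISTICAL PROPERTIES

We first prove the scan inequality by deleting regions of small mass, one scale at a time. We then construct the surfaces used in the lower bounds.

### C.1 Upper Bound

*Proof of Proposition 5.1.* By homogeneity, assume $\|F\|_{\rm sc}\le1$. Write $\mu=\mu_F$ and $R=\lfloor p^{1/(4K)}\rfloor\le p^{1/8}$. By (1), a staircase of width $|I|$ and thickness $h$ satisfies

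$$|\mu(P)|\le\sqrt{|I|h}+3R^{-K}.\tag{6}$$

It suffices to show $|\mu(I_0\times J_0)|\lesssim K^3R^{-1/4}$ for every rectangle. This follows from (6) if $R<K^4$, so assume $R\ge K^4$.

For $0\le i\le K$, call the $R^i$ equal parts of $I_0$ the level-$i$ intervals. Each has length at most $R^{-i}$, and for $i<K$ it has $R$ children at the next level. By continuity, we may assume that all their endpoints are regular.

Starting from $E_0=I_0\times J_0$, we construct decreasing sets $E_i=\bigcup_II\times E_i(I)$, with the union over level-$i$ intervals, such that:

(a) each $E_i(I)$ is a union of at most $1+i(2K+1)$ intervals;

(b) almost every row $t\in E_i(I)$ has at most $K-i$ slope changes in $I$;

(c) $|\mu(E_i\setminus E_{i+1})|\lesssim K^2R^{-1/4}$.

By (b) and Lemma A.2, $\mu(E_K)=0$. Summing (c) over $i$ then proves the claim.

Given $E_i$ with $i<K$, we obtain $E_{i+1}$ by three deletions.

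*Step 1: weak bands.* Over each level-$i$ interval, delete all bands with $|w|\le R^{-1/4}$. By Lemma A.2 and (3), the deleted mass is at most $KR^{-1/4}$ in absolute value.

*Step 2: thin staircases.* Put $\epsilon=9R^{-i-3/4}$. For each remaining band $J$ of $I$, and each child $I'=(a',b']$ of $I$, delete

$$I'\times\{t\in J:|H(b',t)|\le\epsilon\},$$

omitting the lower endpoint of the second factor.

Before this step, the remaining set consists of $O(K^2R^i)$ rectangles $I\times J'$, each inside one band. Since $H$ is affine, the part deleted from each is a staircase of thickness $2\epsilon/|w|\le18R^{-i-1/2}$. By (6), each such part has mass $O(R^{-i-1/4})$. The total is $O(K^2R^{-1/4})$.

*Step 3: exceptional children.* Call a child $I'$ exceptional if it is the leftmost child of its parent, or if

$$\ell(I')+\ell(I'')>R^{-i-1/2},$$

where $I''$ is its left neighbor. By (3), there are at most $3KR^{i+1/2}$ exceptional children. Delete everything that remains over them.

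Cut the deleted set along the bands of these children. This produces $O(K^3R^{i+1/2})$ rectangles. Those in bands of weight zero have no mass. The others have total area at most $KR^{-i-1}$, by (3) and Lemma A.2(iii). By (6) and Cauchy–Schwarz, the deleted mass is at most a constant times

$$\sqrt{K^3R^{i+1/2}\cdot KR^{-i-1}}+K^3R^{i+1/2-K}\le2K^2R^{-1/4},$$

where we used $i<K$ and $K\le R^{1/4}$.

These three estimates prove (c). Over a nonexceptional child, we removed at most one interval for each of the at most $2K+1$ bands of its parent. This proves (a).

To prove (b), let $I'=(a',b']$ be a nonexceptional child of $I$, with left neighbor $I''=(a'',a']$. Ignoring a null set of rows, suppose that some $t\in E_{i+1}(I')$ has $K-i$ slope changes in $I'$. By induction, these are all its slope changes in $I$. Define

$$D(u)=F(a'',u)-2F(a',u)+F(b',u).$$

Lemma A.2(ii) gives $D(t)=H(b',t)$.

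Since $I'$ is not exceptional, some row $t'$ with $|t-t'|\le2R^{-i-1/2}$ has no slope change in $I''\cup I'$. For this row, $D(t')=0$. If $J'$ is the interval between $t$ and $t'$, then (6) yields

$$|H(b',t)|=|\mu(I'\times J')-\mu(I''\times J')|\le2\sqrt2\,R^{-i-3/4}+6R^{-K}<\epsilon.$$

Thus $t$ was deleted in Step 1 or Step 2, a contradiction. □

*Proof of Theorem 5.2.* On the event of Lemma A.1, some element of $\mathcal C_k$ is feasible in (2). Hence $\widehat C-C$ has at most $2k$ slope changes per row and scan seminorm at most $3\tau$. Apply Proposition 5.1 with $K=2k$, noting that $\tau\lesssim\log p/\sqrt n$ for $n\le p^{1/4}$. The complementary event contributes at most $2p^{-2}$. □

### C.2 Lower Bounds

Fix integers $R\ge2$ and $r,d\ge1$ with $N=rR^d\ge p$, and fix $\alpha\in(0,1]$. Put

$$\rho=\frac1{7\sqrt n}\min\Big\{1,\frac r{\sqrt{Rd}}\Big\},\qquad \Delta=\frac1{p\lceil2N/(p\alpha)\rceil}.$$

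Every grid point is a multiple of $\Delta$, and $\alpha/4\le N\Delta\le\alpha/2$.

A *nested rotation* is a random length-preserving permutation $\pi$ of words over $\mathbb Z_R$. For a word $x$ followed by a letter $y$, it is defined by $\pi(x,y)=(\pi(x),y+g_x)$, where the $g_x\in\mathbb Z_R$ are independent and uniform.

Take independent nested rotations $\pi_{ab}$, $1\le a,b\le r$. Let $A_j$ be the $r\times r$ block matrix whose $(a,b)$ block is $1/r$ times the permutation matrix of $\pi_{ab}$ on words of length $j$. It is doubly stochastic. Write

$$A=A_d,\qquad \widetilde A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$

Divide $(0,2N\Delta]$ into two halves, each half into $r$ blocks, and each block into $R^d$ cells of length $\Delta$. Label the cells of a block by words in lexicographic order. Identifying the cells by translation, let $\mathcal A$ act as $\widetilde A\otimes I$ on $L^2(0,2N\Delta]$ and as zero on the rest of $L^2(0,1]$. Define

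$$C_A(s,t)=\tfrac12\big\langle\mathbf 1_{(0,s]},(I+\rho\mathcal A)\mathbf 1_{(0,t]}\big\rangle,\qquad C_0(s,t)=\tfrac12\min\{s,t\}.$$

**Lemma C.1 (Slope changes).** *We have $C_A\in\mathcal C$ and $C_A^\circ(1,1)-C_0^\circ(1,1)=\rho N\Delta$. Every row of $C_A$ has at most $r(2d+3)+2$ slope changes, and rows $t\ge\alpha$ have at most two.*

*Proof.* The operator $\mathcal A$ is a self-adjoint contraction on $L^2$ and a contraction on $L^\infty$. Hence $C_A$ is a covariance satisfying both bounds in Assumption 3.1. Each pair of cells contributes a multiple of $\min\{f(s),g(t)\}$ with $f,g$ piecewise linear, so $C_A$ is piecewise linear. The value at $(1,1)$ follows from $\mathcal A\mathbf 1=\mathbf 1_{(0,2N\Delta]}$.

The slope changes of row $t$ are the jumps of $(I+\rho\mathcal A)\mathbf 1_{(0,t]}$. There are at most two when $t\ge2N\Delta$.

For smaller $t$, each complete block in $(0,t]$ contributes a constant on the opposite half. The incomplete block contributes, in each of the $r$ opposite blocks, a multiple of the indicator of an initial segment rearranged by a nested rotation or its inverse. The inverse has the same nested form.

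We claim that this indicator has at most $2d+2$ jumps when the block is closed into a circle. This is clear for $d=0$. For the inductive step, first rearrange within the $R$ top-level parts, and then rotate those parts. Before the rotation, the indicator is one on some initial parts, follows a depth-$(d-1)$ pattern on the next part, and is zero afterwards. It thus has at most $2d+3$ jumps. The number is even and is unchanged by rotation, which proves the claim.

Adding the $r-1$ internal block boundaries and the points $t$, $N\Delta$ and $2N\Delta$ gives the stated count. □

Let $A'_j$ be an independent copy of the sequence $A_j$, and put

$$W_j=\begin{pmatrix}0&A_j\\A_j'^\top&0\end{pmatrix},\qquad \Phi_j=-\log\det(I-\rho W_j)=\sum_{m\ge1}\frac{\rho^m}m\operatorname{tr}W_j^m\ge0.$$

**Lemma C.2 (One refinement).** *For $n\le\beta\le2n$,*

$$\mathbb E\big[e^{\beta\Phi_{j+1}}\mid W_j\big]\le e^{(\beta+n/d)\Phi_j}.$$

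*Proof.* View $W=W_j$ as a directed graph without loops, with edge weights $1/r$. To obtain $W_{j+1}$, each edge $e$ is replaced by a cyclic shift of $\mathbb Z_R$ through an independent uniform amount $g_e$.

Let $\chi$ be a primitive $R$-th root of unity, and let $W^{(l)}$ have entry $\chi^{lg_e}/r$ on edge $e$. The Fourier transform makes $W_{j+1}$ similar to $\bigoplus_{l=0}^{R-1}W^{(l)}$. Hence

$$e^{\beta(\Phi_{j+1}-\Phi_j)}=\prod_{l=1}^{R-1}\big|\det(I-\rho W^{(l)})\big|^{-\beta}.\tag{7}$$

We remove the edges from this product one at a time. Let $e=(u,v)$ be the current edge, and let $Y_l$ be $W^{(l)}$ with $e$ and all previously removed edges set to zero. By the matrix determinant lemma, the presence of $e$ multiplies the $l$-th determinant by $1-\chi^{lg_e}y_l$, where

$$y_l=\frac\rho r\big[(I-\rho Y_l)^{-1}\big]_{vu}$$

does not depend on $g_e$. Since $W$ is stochastic, every entry of $W^m$ is at most $1/r$ for $m\ge1$. As $u\ne v$, the Neumann series gives

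$$|y_l|\le\gamma_e:=\frac\rho r\sum_{m\ge1}\rho^m(W^m)_{vu}\le\frac{2\rho^2}{r^2}.$$

Condition on all shifts except $g_e$, and put $Z=\operatorname{Re}\sum_{l=1}^{R-1}\chi^{lg_e}y_l$. Then $\mathbb EZ=0$, $\mathbb EZ^2\le R\gamma_e^2$, and $|\beta Z|\le4nR\rho^2/r^2\le1$. We use $-\log|1-y|\le\operatorname{Re}y+|y|^2$ for $|y|\le1/2$, and $e^x\le1+x+x^2$ for $|x|\le1$. They give

$$\mathbb E_{g_e}\prod_{l=1}^{R-1}|1-\chi^{lg_e}y_l|^{-\beta}\le e^{\beta R\gamma_e^2}(1+\beta^2R\gamma_e^2)\le e^{2\beta^2R\gamma_e^2}.$$

This bound does not depend on the other shifts. The conditional expectation of (7) is therefore at most $\exp(2\beta^2R\sum_e\gamma_e^2)$.

On an edge, $(W^m)_{vu}^2\le W_{uv}(W^m)_{vu}$. Also, $\sum_{m\ge1}(m+1)\rho^m\le6\rho$. Cauchy–Schwarz now gives

$$\sum_e\gamma_e^2\le\frac{6\rho^3}{r^2}\sum_{m\ge1}\frac{\rho^m}{m+1}\operatorname{tr}W^{m+1}=\frac{6\rho^2}{r^2}\Phi_j.$$

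Finally, $12\beta^2R\rho^2/r^2\le n/d$ by the choice of $\rho$. □

*Proof of Theorem 5.3.* Under $C_0$ or $C_A$, the noiseless data are determined by the increments over consecutive intervals of length $\Delta$. After multiplication by $\sqrt{2/\Delta}$, the first $2N$ increments have covariance $I$ or $I+\rho\widetilde A$, respectively. The remaining increments are independent of these and have the same law in both cases.

Let $\mathbb P_0$ be the law of all increments of the $n$ curves under $C_0$. Let $\mathbb P_1$ be their law under $C_A$, averaged over $A$. For symmetric $Y,Y'$ of operator norm less than one, Gaussian integration gives

$$\int\frac{f_{I+Y}f_{I+Y'}}{f_I}=\det(I-YY')^{-1/2},$$

where $f_V$ is the $\mathcal N(0,V)$ density. Consequently,

$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\det(I-\rho^2AA'^\top)^{-n}=\mathbb Ee^{n\Phi_d}.$$

Applying Lemma C.2 $d$ times bounds this by $e^{2n\Phi_0}=(1-\rho^2)^{-2n}<2$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is thus at most $1/2$.

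By Lemma C.1, the targets at $(1,1)$ differ by $\rho N\Delta\ge\alpha\rho/4$. The expected absolute errors of any estimator under $\mathbb P_0$ and $\mathbb P_1$ sum to at least half this difference. Any class containing $C_0$ and all the $C_A$ therefore has minimax risk at least $\alpha\rho/16$.

For (i), take $r=\alpha=1$, $d=\lfloor(k-5)/2\rfloor$ and $R=\lceil p^{1/d}\rceil$. Rows have at most $2d+5\le k$ slope changes. Since $2d\ge k-6$, we have $\rho\gtrsim(nk)^{-1/2}p^{-1/(k-6)}$.

For (ii) and (iii), take $R=2$, $d=\lceil\log_2p\rceil$ and $r=\lceil\sqrt{2d}\rceil$. Then $\rho=1/(7\sqrt n)$, and rows have at most $K_p=r(2d+3)+2\le c_1\log^{3/2}p$ slope changes. The choice $\alpha=1$ proves (ii). The choice $\alpha=\min\{1,(k-2)/K_p\}$ gives an average of at most $\alpha K_p+2\le k$ slope changes per row, and proves (iii). □

## D PROOF OF PROPOSITION 6.1

Let $v_i=m_i-p^{-1}\sum_jm_j$. Every row of $vv^\top$ is affine, so $\boldsymbol L(vv^\top)=0$. Moreover, $\widehat{\boldsymbol\Sigma}+vv^\top$ is feasible. Pairing the stationarity condition with $vv^\top$ therefore gives $v^\top\widehat{\boldsymbol\Sigma}v\ge v^\top\boldsymbol Sv$.

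Since $\sum_iv_i=0$ and $\|v\|_1\le p$,

$$p^2\max_{i,j}|\widehat{\boldsymbol\Sigma}^\circ_{ij}-\boldsymbol\Sigma^\circ_{ij}|\ge\big(v^\top(\boldsymbol S-\boldsymbol\Sigma)v\big)_+\overset d=v^\top\boldsymbol\Sigma v\,(\chi_n^2/n-1)_+.$$

For Brownian motion, $v^\top\boldsymbol\Sigma v=p^{-1}\sum_{j=1}^{p-1}\big(j(p-j)/(2p)\big)^2\gtrsim p^2$. The centered variable $\chi_n^2/n-1$ has variance $2/n$ and fourth moment $O(n^{-2})$. By Hölder's inequality, its positive part has expectation $\gtrsim n^{-1/2}$. □
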